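# Dimension-Free Privacy and Communication Costs for Non-convex and Non-smooth Federated Learning with Sparse Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with an untrusted server, the error caused by privacy noise and the length of the messages both normally grow with the model dimension $d$. This paper shows that a sparsity-inducing regularizer removes this growth, without any sparsity assumption on the gradients or the data. For non-convex smooth losses with gradients bounded by $G$ and the regularizer $\gamma\|x\|_1$, the effective dimension is $s=\min\{d,G^2/\gamma^2\}$. With $N$ clients, $n$ records per client and concentrated privacy budget $\rho$, the proposed algorithm attains squared stationarity $\zeta$ of order $(s/(n^2N\rho))^{2/3}$. It runs for $O(1/\zeta)$ iterations, and each client sends and receives $\tilde O(s/\zeta)$ numbers in total. The ambient dimension enters only logarithmically, in lower-order terms. The analysis also covers non-convex penalties such as SCAD and MCP. A lower bound for arbitrary interactive protocols shows that the accuracy is optimal up to a constant factor in an explicit parameter range.

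## I. Introduction

FL trains one model on the records of many clients, who communicate through a parameter server (PS) and keep their records to themselves. The objective is often a non-convex loss plus a non-smooth regularizer that promotes sparsity. Two costs limit the size of the model. Every round moves a $d$-dimensional vector in each direction, and differential privacy (DP) against the PS puts noise on each of the $d$ coordinates.

Li, Huang, Wang, Chi and Quek [1] studied this problem. Their main theorem [1, Theorem 3] bounds the average squared stationarity of a private primal-dual method by

$$O(1/T)+C_1\nu+C_2\phi^2+C_3\sigma^2 ,$$

where $\nu$ is a local tolerance, $\phi^2$ is the mini-batch variance and $\sigma^2$ is the noise variance per coordinate. The last term comes from the squared norm of a $d$-dimensional noise vector, so it carries an implicit factor $d$. They also propose sparsifying both links, and they observe experimentally that $\ell_1$ regularization gives robustness to DP noise. Their theorem covers neither effect.

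This paper proves a convergence theorem that captures both effects, for a new algorithm.

### A. Related Work

The best previous guarantee known to us is that of Lowy, Ghafelebashi and Razaviyayn [2], which builds on variance reduction [3], [4]. For $L$-smooth losses, a convex regularizer, initial gap $\Delta$ and full participation, it bounds the expected squared gradient mapping by

$$O\Big(\Big(\frac{L\Delta G\,d}{n^2N\rho}\Big)^{2/3}+\frac{G^2d}{n^2N\rho}\Big).\tag{1}$$

Their lower bound matches only the second term. The improvement in [5] needs a trusted server and is also polynomial in $d$.

Earlier ways of avoiding $d$ in non-convex problems need a constraint set of small Gaussian width [6] or sparse individual gradients [7]. Private greedy coordinate descent was analyzed for smooth convex losses, and its regularized version was left open [8]. Support-restricted DP-SGD [9] controls stationarity on the selected coordinates only. Without privacy, the compressed composite method of [10] has a dense downlink, and [11] uses support identification to shorten messages.

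Several of our ingredients are known. We use gradient differences [3], [4] with restarts triggered by distance travelled [12], screening [13], sketching followed by a query of the heavy coordinates [14], and per-record adaptive privacy accounting [15]. The lower bound uses a hidden path with a backward flow off the path [16], auxiliary variables that split a potential between two parties [17], and standard arguments for set disjointness [18] and inner product [19].

### B. Contributions

- For sparse regularizers, we replace $d$ in (1) by an effective dimension set by the regularizer (Theorem 2). For $\gamma\|x\|_1$ with $\gamma\ge G/\sqrt d$, the leading term improves by a factor of order $(d\gamma^2/G^2)^{2/3}$.
- The same replacement holds for the uplink and downlink costs, and sparsification leaves no error floor. The regularizer may be non-convex, and the clients may be arbitrarily heterogeneous.
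- We prove a matching lower bound on the accuracy for $\gamma\|x\|_1$ (Theorem 3).

**Synopsis:** Section II gives the preliminaries, Section III the algorithm and Section IV the theorems. Section V concludes, and the proofs are in the appendices. Table I lists the notation.

**Table I: Notations**

| Notation | Description |
|---|---|
| $[d]$ | The set $\{1,\dots,d\}$ |
| $\Vert x\Vert$, $\Vert x\Vert_1$ | Euclidean norm and $\ell_1$-norm |
| $[x]_A$ or $x_A$ | $x$ with the coordinates outside $A$ set to zero |
| $\mathrm{clip}(x,c)$ | Projection of $x$ onto the ball of radius $c$ |
| $\mathrm{prox}_{\eta h}(x)$ | A minimizer of $h(y)+\Vert y-x\Vert^2/(2\eta)$, with ties broken by a fixed rule |

## II. Preliminaries

### A. Federated Learning

Client $i\in[N]$ holds a dataset $\mathcal D_i$ of $n$ records. The problem is

$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1{nN}\sum_{i=1}^N\sum_{z\in\mathcal D_i}\ell(x;z).$$

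Here $f$ is $L$-smooth. The regularizer $h:\mathbb R^d\to[0,\infty]$ is public and lower semicontinuous, with $h(0)=0$. Neither function need be convex.

**Definition 1.** For $\gamma>0$ and $a\in(0,\infty]$, the regularizer is *$(\gamma,a)$-sparse* if

$$h(x)=\gamma\sum_j\min\{|x_j|,a\}+r(x),$$

where moving any one coordinate toward zero never increases $r$.

With $a=\infty$, this includes the $\ell_1$-norm, the elastic net, and the $\ell_1$-norm with a centered box constraint. With finite $a$, it includes every separable penalty that is nondecreasing in $|x_j|$ and has slope at least $\gamma$ on $[0,a]$. Capped $\ell_1$, SCAD and MCP are examples.

**Definition 2.** A point $x\in\operatorname{dom}h$ is *$\zeta$-stationary* if some $u$ satisfies $\|\nabla f(x)+u\|^2\le\zeta$ and

$$h(y)\ge h(x)+\langle u,y-x\rangle-2L\|y-x\|^2\quad\text{for all }y.\tag{2}$$

For convex $h$, this says exactly that $\operatorname{dist}(0,\partial F(x))^2\le\zeta$. In general it also controls the proximal residual used in [1], [2]. Indeed, $y=\mathrm{prox}_{h/(8L)}(x-\nabla f(x)/(8L))$ satisfies

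$$h(y)+\langle\nabla f(x),y-x\rangle+4L\|y-x\|^2\le h(x),$$

and combining this with (2) gives $8L\|y-x\|\le4\sqrt\zeta$.

### B. Differential Privacy

In a *protocol*, each client message depends on that client's data, its private randomness and the earlier messages. The PS holds no data. The *transcript* $\Pi$ consists of all messages, the public randomness and the output. Its law on the datasets $\mathcal D=(\mathcal D_1,\dots,\mathcal D_N)$ is $P_{\mathcal D}$.

**Definition 3** (zero-concentrated DP [20]). A protocol is *$\rho$-zCDP* if the Rényi divergences satisfy $D_\lambda(P_{\mathcal D}\|P_{\mathcal D'})\le\lambda\rho$ for all $\lambda>1$ whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record.

The whole transcript is protected, so neither the PS nor the other clients need be trusted.

**Lemma 1** [20]. *A $\rho$-zCDP protocol is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$. If $\mathcal D$ and $\mathcal D'$ differ in at most $j$ records, then $\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D'})\le j^2\rho$.*

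In particular, $\rho=\epsilon^2/(8\ln(1/\delta))$ gives $(\epsilon,\delta)$-DP when $\epsilon\le\ln(1/\delta)$.

## III. Proposed Private Federated Screening Method

### A. Epochs

The iterations are divided into epochs. Iteration $t$ opens a new epoch if $t=0$, or if the path from the first iterate of the current epoch to $x^t$ has length greater than $R$. Define

$$(q^t(z),\tau_t)=\begin{cases}\big(\nabla\ell(x^t;z),\ 1\big)&\text{if $t$ opens an epoch},\\[2pt] \big(\nabla\ell(x^t;z)-\nabla\ell(x^{t-1};z),\ \|x^t-x^{t-1}\|/R\big)&\text{otherwise}.\end{cases}$$

Within an epoch, the PS maintains a coarse estimate $g$ of the whole gradient, an active set $A$ of at most $k$ coordinates, and an accurate estimate $v$ supported on $A$.

### B. Screening and Bidirectional Sparsification

After $x^t$ is fixed, a common random source supplies an $m_t\times d$ matrix $\Phi_t$ with independent uniform entries $\pm1/\sqrt{m_t}$, where $m_t=\lceil m\tau_t+m_0\rceil$. Client $i$ first sends the sketch

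$$y_i^t=\frac1n\sum_{z\in\mathcal D_i}\mathrm{clip}\big(\Phi_tq^t(z),\,2G\tau_t\big)+\mathcal N(0,N\sigma^2\tau_tI).\tag{3}$$

The PS uses the sketches to choose a set $S_t$ of new coordinates. Client $i$ then sends the sparse vector

$$w_i^t=\frac1n\sum_{z\in\mathcal D_i}\Big([q^t(z)]_A+[\nabla\ell(x^t;z)]_{S_t}\Big)+\xi_i^t.\tag{4}$$

The entries of $\xi_i^t$ are independent centered Gaussians. Their variance is $N\sigma^2\tau_t$ on $A$, $N\sigma^2$ on $S_t$, and zero elsewhere.

**Algorithm 1: DP-FedScreen.** Set $x^0=0$. For $t=0,1,\dots$:

1. If $t$ opens an epoch, set $g=v=0$ and $A=\emptyset$.
2. If $k=d$, set $S_t=[d]\setminus A$. Otherwise the clients send (3), and the PS sets
$$g\leftarrow g+\frac1N\Phi_t^\top\sum_iy_i^t,\qquad S_t=\{j\notin A:\ |g_j|>\gamma/4\ \text{ or }\ |x_j^t|>a\}.$$
3. If $|A|+|S_t|>k$, abort. Otherwise the PS announces $S_t$.
4. The clients send (4). The PS sets $v\leftarrow v+\frac1N\sum_iw_i^t$ and $A\leftarrow A\cup S_t$, and announces the active entries of $v$.
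5. Every party computes $x^{t+1}=\mathrm{prox}_{\eta h}(x^t-\eta v)$.
6. If $\|x^{t+1}-x^t\|\le\eta\alpha$, output $x^{t+1}$ and stop. Otherwise, abort if $\sum_{t'\le t}\|x^{t'+1}-x^{t'}\|>\Lambda$.

If only $K$ clients can participate in a round, the PS selects clients without replacement and collects each upload over $\lceil N/K\rceil$ rounds.

The analysis rests on three properties.

- **(P1)** The sketches only need to resolve gradient entries to within a fraction of $\gamma$, whatever the target accuracy.
- **(P2)** Inactive gradient entries are replaced by zero. The resulting error can have norm of order $G$, but the regularizer absorbs it completely (Lemma 4).
- **(P3)** Coordinates may enter $A$ at many different iterations. All these entries together cost only as much privacy as a constant number of gradient releases per epoch (Lemma 2).

## IV. Privacy and Convergence Analysis

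### A. Assumptions

**Assumption 1** (Losses). For every record $z$, the gradient $\nabla\ell(\cdot;z)$ has norm at most $G$ and is $\bar L$-Lipschitz, where $\bar L\in[L,\infty]$.

The value $\bar L=\infty$ imposes no smoothness on individual records.

**Assumption 2** (Objective). The function $f$ is $L$-smooth, and $F(0)-\inf F\le\Delta$.

**Assumption 3** (Regularizer). The regularizer is $(\gamma,a)$-sparse with $a\ge\gamma/L$. If $a<\infty$, then also $f(0)-\inf f\le\Delta$.

Under Assumption 3, the *effective dimension* is

$$k=\min\Big\{d,\ \Big\lceil\frac{256G^2}{\gamma^2}+\frac{\Delta}{\gamma a}\Big\rceil\Big\}.$$

For any other regularizer, put $k=d$. Given $\zeta\in(0,G^2]$ and $\beta\in(0,1/2]$, choose

$$\alpha=\frac{\sqrt\zeta}2,\qquad\eta=\frac1{4L},\qquad\Lambda=\frac{16\Delta}\alpha,\qquad R=\max\{G/\bar L,\ \eta\alpha\},$$

$$T=1+\frac{\Lambda}{\eta\alpha}=1+\frac{256L\Delta}\zeta,\qquad M=1+\frac\Lambda R=1+\min\Big\{\frac{32\bar L\Delta}{G\sqrt\zeta},\ \frac{256L\Delta}\zeta\Big\},$$

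$$\sigma^2=\frac{28MG^2}{n^2N\rho},\qquad m=2k\ln\frac{8dM}\beta,\qquad m_0=2\ln\frac{4nNT}\beta .$$

By Step 6, every run has at most $T$ iterations and at most $M$ epochs.

### B. Privacy Analysis

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $\rho$-zCDP.*

*Proof:* See Appendix A. ∎

### C. Convergence Analysis

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, let $k$ be as above, and suppose that*

$$n^2N\rho\ \ge\ 2^{18}M\Big[\Big(k+\ln\frac{4M}\beta\Big)\frac{G^2}\zeta+k\ln\frac{8dM}\beta\Big].\tag{5}$$

*Then, with probability at least $1-\beta$, Algorithm 1 outputs a $\zeta$-stationary point with at most $2k$ nonzero entries. Every run takes at most $2\lceil N/K\rceil T$ rounds, in which each client sends and receives a total of*

$$O\Big(T\Big(k+\ln\frac{nNT}\beta\Big)+Mk\ln\frac{dM}\beta\Big)\tag{6}$$

*numbers and indices.*

*Proof:* See Appendix B. ∎

**Remark 1** (Accuracy). Put $\kappa=k/(n^2N\rho)$. Solving (5) gives

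$$\zeta=\tilde O\Big(\min\big\{(\bar L\Delta G\kappa)^{2/3},\ G\sqrt{L\Delta\kappa}\big\}+G^2\kappa\Big).$$

There is no logarithmic factor when $\ln(M/\beta)=O(k)$ and $\ln(dM/\beta)=O(G^2/\zeta)$. For $\bar L=L$, this is (1) with $k$ in place of $d$. For $\ell_1$ regularization with $k<d$, the leading term scales as $\gamma^{-4/3}$, which agrees qualitatively with the robustness observed in [1]. For $k=d$, the theorem extends the rate (1), up to logarithms, to arbitrary non-convex regularizers.

**Remark 2** (Communication complexity). At a fixed participation ratio, the number of rounds is $O(1/\zeta)$, as in [1]. For $\bar L=L$, the only term of (6) that involves $\ln d$ is $\tilde O(k/\sqrt\zeta)$. The leading cost is therefore $\tilde O(k/\zeta)$, compared with $d/\zeta$ for dense messages.

### D. Optimality

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following holds. Let $h=\gamma\|\cdot\|_1$ and $\bar L=L$. Put $s=\min\{d,G^2/\gamma^2\}$ and $\mu=\min\{1,L\Delta/G^2\}$, and assume*

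$$N\ge2,\qquad G/n\le\sqrt\zeta\le c\mu G,\qquad s\ge C\ln(G/\sqrt\zeta).$$

*There is a loss satisfying Assumption 1 with the following property. If a $\rho$-zCDP protocol outputs a $\zeta$-stationary point with probability at least $0.9$ on all datasets satisfying Assumption 2, then*

$$n^2N\rho\ \ge\ c\,\mu\,s\,G^3/\zeta^{3/2}.$$

*The protocol may use unlimited rounds, message lengths and computation.*

*Proof:* See Appendix C. ∎

**Remark 3.** In the setting of Theorem 3, suppose also that $L\Delta\le G^2$ and $\ln d\le G^2/\zeta$. Take $\beta=0.1$ in Theorem 2. The two theorems then show that the necessary and sufficient value of $n^2N\rho$ is

$$\Theta\Big(\min\Big\{d,\frac{G^2}{\gamma^2}\Big\}\frac{L\Delta G}{\zeta^{3/2}}\Big).$$

## V. Conclusions

A sparse regularizer determines an effective dimension that governs the privacy error and both communication links. For $\ell_1$ regularization, the resulting accuracy is minimax optimal in the range of Remark 3.

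The gain requires $\gamma\gg G/\sqrt d$, and the constants have not been optimized. The algorithm uses full local gradients and common randomness, and it has not been tested experimentally. The lower bound is proved for zCDP; we do not claim it for every $(\epsilon,\delta)$-DP protocol.

## Appendix A: Proof of Theorem 1

**Lemma 2.** *In every epoch, $\|q^t(z)\|\le G\tau_t$ and $\sum_t\tau_t\le2$. Moreover, for every record $z$,*

$$\sum_t\big\|[\nabla\ell(x^t;z)]_{S_t}\big\|^2\le4G^2,$$

*and the same bound holds with $f$ in place of $\ell(\cdot;z)$. The sums run over the epoch.*

*Proof:* The bound on $q^t$ is clear at the opening iteration. At any other iteration, $\eta\alpha<\|x^t-x^{t-1}\|\le R$. This forces $R=G/\bar L$, so $\|q^t(z)\|\le\bar LR\tau_t=G\tau_t$. By the definition of an epoch, these other $\tau_t$ sum to at most one.

The sets $S_t$ are disjoint, and $\nabla\ell(x^t;z)=\sum_{t'\le t}q^{t'}(z)$ within the epoch. Hence

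$$\Big(\sum_t\|[\nabla\ell(x^t;z)]_{S_t}\|^2\Big)^{1/2}=\Big\|\sum_{t'}[q^{t'}(z)]_{\bigcup_{t\ge t'}S_t}\Big\|\le G\sum_{t'}\tau_{t'}\le2G.$$

The bound for $f$ follows by convexity. ∎

Now replace a record $z$ of client $i$ by $z'$. Given the preceding transcript, only the messages of client $i$ change in law. Each such message is Gaussian, with the same covariance $\Sigma$ under both datasets and some mean shift $b$. Call $\frac12b^\top\Sigma^{-1}b$ its cost.

By Lemma 2, the costs in one epoch are as follows, in units of $G^2/(n^2N\sigma^2)$.

- A sketch has shift at most $4G\tau_t/n$ and cost at most $8\tau_t$. These costs sum to at most $16$.
- The part of (4) on $A$ has shift at most $2G\tau_t/n$ and cost at most $2\tau_t$. These costs sum to at most $4$.
- The parts of (4) on the sets $S_t$ have total squared shift at most $16G^2/n^2$. Their total cost is at most $8$.

So on every transcript, the costs sum to at most $28MG^2/(n^2N\sigma^2)=\rho$.

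Let $Z_l$ be the conditional likelihood ratio of the $l$-th message, and let $c_l$ be its cost, which is determined by the past. The Gaussian formula gives

$$\mathbb E_{\mathcal D'}[Z_l^\lambda\mid\text{past}]=e^{\lambda(\lambda-1)c_l}.$$

The partial products of $Z_l^\lambda e^{-\lambda(\lambda-1)c_l}$ therefore form a martingale of mean one. It follows that $\mathbb E_{\mathcal D'}\prod_lZ_l^\lambda\le e^{\lambda(\lambda-1)\rho}$, which is the claim. ∎

## Appendix B: Proof of Theorem 2

The argument uses two lemmas, both proved in Appendix D.

**Lemma 3.** *Under (5), with probability at least $1-\beta$, the following bounds hold after every update of $g$ and $v$, respectively:*

$$\|g-\nabla f(x^t)\|_\infty\le\gamma/8,\qquad\|v-[\nabla f(x^t)]_A\|\le\alpha/16.$$

**Lemma 4.** *Let $x\in\operatorname{dom}h$, and let $v$ be supported on $A$ with $\|v-[\nabla f(x)]_A\|\le\alpha/16$. If $A\ne[d]$, suppose that Assumption 3 holds and that $|x_j|\le a$ and $|\nabla_jf(x)|\le\gamma/2$ for all $j\notin A$. Put $x^+=\mathrm{prox}_{\eta h}(x-\eta v)$ and $p=x^+-x$. Then:*

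1. *$|x_j^+|\le|x_j|$ for $j\notin A$.*
2. *If $\|p\|>\eta\alpha$, then $F(x^+)\le F(x)-\alpha\|p\|/16$.*
3. *If $\|p\|\le\eta\alpha$, then $x^+$ is $\zeta$-stationary. If also $A\ne[d]$, it has at most $\alpha^2/\gamma^2$ nonzero entries outside $A$.*

Work on the event of Lemma 3. We show by induction that the algorithm never aborts and that every nonterminal step satisfies part 2 of Lemma 4.

For $k=d$, Step 3 cannot abort. For $k<d$, we count the coordinates selected so far in the current epoch, which opened at $t_0$.

- A coordinate selected at iteration $t$ because $|g_j|>\gamma/4$ has $|\nabla_jf(x^t)|>\gamma/8$. By Lemma 2, there are at most $256G^2/\gamma^2$ of these.
- Selection because $|x_j^t|>a$ requires $a<\infty$, and by part 1 of Lemma 4 it occurs only at $t_0$. The induction hypothesis gives $F(x^{t_0})\le F(0)$, so $h(x^{t_0})\le f(0)-\inf f\le\Delta$. There are thus at most $\Delta/(\gamma a)$ of these.

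Hence Step 3 does not abort. After Step 4, every inactive coordinate has $|x_j^t|\le a$ and $|\nabla_jf(x^t)|\le3\gamma/8$, so Lemma 4 applies.

Summing part 2 shows that the nonterminal steps have total length at most $16\Delta/\alpha=\Lambda$. So Step 6 does not abort either, which completes the induction.

The algorithm therefore stops with a short step. Part 3 gives stationarity, and it gives the sparsity bound because $\alpha^2/\gamma^2\le k$ when $k<d$.

Finally, Lemma 2 gives $\sum_t m_t\le2mM+T(m_0+1)$. All other traffic consists of at most $2kT$ numbers and $kM$ indices per client. This proves (6). ∎

## Appendix C: Proof of Theorem 3

The clients are split into two parties, Alice and Bob, who jointly hold a hidden path. Every stationary point reveals the end of the path. Only a small fraction of the records say how the points of the path are connected, and finding its end forces those records to leak much information.

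### A. Hard Instances

Let $\mathcal Y\subset\mathbb R^p$ be a set of unit vectors, called codewords, with pairwise distances at least one. Fix a public $y_1\in\mathcal Y$.

Consider lists $E_1,\dots,E_J$ of ordered pairs of codewords, written (tail, head). Alice holds the odd lists and Bob holds the even lists. Call the lists *proper* if there is a path $y_1,\dots,y_{J+1}$ with $(y_j,y_{j+1})\in E_j$, and the path points together with all entries of the other pairs are distinct.

The next lemma is proved in Appendix D.

**Lemma 5.** *There are absolute constants $C_0\ge1$ and $c_2\in(0,1]$ with the following property. Let $\theta>0$ and $2\theta(J+1)\le1$. Each party $X\in\{\mathrm A,\mathrm B\}$ whose own lists repeat no codeword can form from them two functions $H_X^{\rm s},H_X^{\rm w}$ on $\mathbb R^{3p+19}$ such that:*

1. *Their gradients are bounded by $C_0/2$ and are $(C_0/2)$-Lipschitz.*
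2. *Neither function depends on the order of a list. The function $H_X^{\rm s}$ depends only on the set of tails and the set of heads of each list.*
3. *If the lists are proper, then $H=H_{\rm A}^{\rm s}+H_{\rm B}^{\rm s}+\theta(H_{\rm A}^{\rm w}+H_{\rm B}^{\rm w})$ satisfies $H(0)-\inf H\le\theta(J+7)$. At every point with $\|\nabla H\|\le c_2\theta$, a fixed block of $p$ coordinates is within $1/4$ of $y_J$.*

**Parameters.** Put $\theta=6C_0\sqrt\zeta/(c_2G)$. Let $J$ be the largest odd integer with $\theta(J+7)\le\mu/2$. Let $b$ be the largest integer with $D:=384b+19\le s/4$, and put $p=128b$. For suitable $c$ and $C$, the hypotheses give

$$\theta n\ge1,\qquad J\ge\frac{\mu}{4\theta}\ge10,\qquad2^b\ge\frac1\theta\ge J,\qquad b=\Omega(s),$$

and $b$ exceeds any prescribed absolute constant. A greedy packing of $\{\pm p^{-1/2}\}^p$ at Hamming distance $p/4$, together with Hoeffding's inequality, gives $|\mathcal Y|\ge e^{p/8}\ge2^{16b}$.

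**Records.** A record is a function $z$ on $\mathbb R^D$. Each party controls $\lfloor N/2\rfloor$ clients. Put $n_1=\lceil\theta n\rceil\le2\theta n$. Each client of party $X$ holds $n_1$ *marked* records equal to $H_X^{\rm s}+(\theta n/n_1)H_X^{\rm w}$, and its other records equal $H_X^{\rm s}$. A leftover client holds zero functions, as does a party whose own lists repeat a codeword. The record universe is finite.

**Loss.** Let $x'$ and $x''$ be the first two blocks of $D$ coordinates of $x$. Define

$$\ell(x;z)=\frac{G^2}{2C_0L}\,z\Big(\frac LG(x'-x'')\Big)-\gamma\sum_{j=1}^D(x'_j+x''_j).$$

This loss is $L$-smooth, and $\|\nabla\ell\|^2\le G^2/2+2D\gamma^2\le G^2$.

For proper lists, the average record is $\bar z=(\lfloor N/2\rfloor/N)H$. The linear term plus $\gamma\|x\|_1$ is nonnegative and vanishes at the origin. Lemma 5 therefore gives $F(0)-\inf F\le\Delta$.

In any element of $\partial F(x)$, the entries for $x'_j$ and $x''_j$ are at most $\frac G{2C_0}\partial_j\bar z$ and $-\frac G{2C_0}\partial_j\bar z$, respectively. One of the two thus has absolute value at least $\frac G{2C_0}|\partial_j\bar z|$. Consequently,

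$$\operatorname{dist}(0,\partial F(x))\ge\frac G{6C_0}\Big\|\nabla H\Big(\frac LG(x'-x'')\Big)\Big\|.$$

By Lemma 5, nearest-codeword decoding recovers $y_J$ from every $\zeta$-stationary point.

### B. An Information Bound

Each message depends only on its sender's input and randomness and on the past. The transcript therefore has a density of the form $\prod_ip_i(\Pi,\mathcal D_i)$ with respect to a data-independent measure. This is the usual rectangle property. All transcript laws are mutually absolutely continuous by Lemma 1.

Suppose that $\mathcal D$ and $\mathcal D'$ differ in at most $j$ records at each client. Let $\mathcal D^{(i)}$ be $\mathcal D$ with only $\mathcal D_i$ replaced by $\mathcal D_i'$. Then Lemma 1 gives

$$\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D'})=\sum_i\mathbb E_{\mathcal D}\ln\frac{p_i(\Pi,\mathcal D_i)}{p_i(\Pi,\mathcal D'_i)}=\sum_i\mathrm{KL}(P_{\mathcal D}\|P_{\mathcal D^{(i)}})\le Nj^2\rho.\tag{7}$$

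Put $I_0=Nn_1^2\rho$. It suffices to prove $I_0=\Omega(Jb)$, because then

$$n^2N\rho\ge\frac{I_0}{4\theta^2}=\Omega\Big(\frac{\mu s}{\theta^3}\Big).$$

We may assume $I_0\le Jb$. Then $n^2N\rho\le I_0/\theta^2\le b2^{3b}$.

### C. Additional Paths Cannot Be Detected

Put $Q=2^{6b}$ and $q=2^{b+1}$. In *Experiment 1*, the points $y_2,\dots,y_{J+1}$ are independent uniform codewords. Each $E_j$ consists of $(y_j,y_{j+1})$ followed by $Q-1$ independent uniform pairs. At most $2QJ\le2^{7b+1}$ codewords are involved, so they are distinct with probability at least $0.99$. The protocol thus recovers $y_J$ with probability at least $0.89$.

*Experiment 2* changes only positions $2,\dots,q$. At each of these positions and for each $j<J$, the tail in $E_{j+1}$ is set equal to the head in $E_j$. This creates $q-1$ additional paths.

Condition on the first path. Let $X$ and $Y$ be Alice's and Bob's entries in positions $2,\dots,q$. They are independent in Experiment 1, and each has the same marginal law in both experiments.

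In Experiment 1, Alice's lists contain at least $2^{5b-1}$ disjoint blocks of $q-1$ positions other than the first. These blocks are independent, and the protocol treats them symmetrically by part 2 of Lemma 5. By (7) and convexity, the transcript carries at most $n^2N\rho$ nats about all of them together. Superadditivity of mutual information over independent variables gives

$$I(\Pi;X)\le\frac{b2^{3b}}{2^{5b-1}}=2b\,2^{-2b}.$$

The same bound holds for $Y$.

Let $P_1$ and $P_2$ be the transcript laws in the two experiments. By the rectangle property, the transcript given $(X,Y)$ has density $U(\Pi,X)V(\Pi,Y)$ with respect to $P_1$. Here $U$ and $V$ are the posterior-to-prior ratios of $X$ and $Y$ in Experiment 1.

We have $(1-UV)_+\le(1-U)_++(1-V)_+$, and the marginals of $X$ and $Y$ are unchanged. Pinsker's inequality therefore yields

$$\mathrm{TV}(P_1,P_2)\le\mathbb E_X\!\int(1-U)_+\,dP_1+\mathbb E_Y\!\int(1-V)_+\,dP_1\le2\sqrt b\,2^{-b}\le0.01 .$$

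Averaging over the first path, the protocol recovers $y_J$ in Experiment 2 with probability at least $0.88$.

### D. Reduction from Inner Product

Write $J=2J'+1$. Give Alice and Bob independent uniform inputs $\xi,\xi'\in(\mathbb F_2^b)^{J'}$, and put $\xi_0=0$. On the $q$ states $(r,e)\in\mathbb F_2^b\times\mathbb F_2$, define the permutations

$$\pi_{2i-1}(r,e)=(r+\xi_i+\xi_{i-1},\,e),\qquad\pi_{2i}(r,e)=(r,\,e+\langle r,\xi_i'\rangle)\qquad(1\le i\le J').$$

Let $\pi_J$ be the identity.

Give each state $o$ in each layer $j\le J+1$ an independent uniform label $Y_j(o)\in\mathcal Y$, except that $Y_1(0,0)=y_1$. Let $E_j$ consist of the $q$ pairs $(Y_j(o),Y_{j+1}(\pi_jo))$ and $Q-q$ independent uniform pairs.

Up to the order of the lists, this is Experiment 2. Moreover, $y_J=Y_J(\xi_{J'},\langle\xi,\xi'\rangle)$. We can therefore fix the labels and the extra pairs, all distinct, so that the transcript predicts $\langle\xi,\xi'\rangle$ with probability at least $0.87$.

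All sets of tails and heads are now fixed, so only the marked records depend on $(\xi,\xi')$. By the rectangle property,

$$dP_{\xi,\xi'}=U(\Pi,\xi)V(\Pi,\xi')\,dP_{0,0},$$

where $U$ and $V$ now denote the two parties' likelihood ratios relative to the zero input. By (7),

$$\mathbb E_{\xi,\xi'}\ln U=\mathrm{KL}(P_{\xi,\xi'}\|P_{0,\xi'})\le I_0 .$$

The negative part of a log-likelihood ratio has mean at most one. By Markov's inequality, $U>e^{20(I_0+1)}$ with probability at most $0.05$. The same holds for $V$.

Replace $U$ and $V$ by zero where they exceed this threshold, obtaining $\tilde U$ and $\tilde V$. The Hadamard matrix $((-1)^{\langle\xi,\xi'\rangle})$ has operator norm $2^{J'b/2}$. The correlation of the prediction with the truth is at least $2(0.87)-1=0.74$, so

$$0.74\le0.1+\int\Big|\mathbb E_{\xi,\xi'}\big[\tilde U\tilde V(-1)^{\langle\xi,\xi'\rangle}\big]\Big|\,dP_{0,0}\le0.1+e^{40(I_0+1)}2^{-J'b/2},$$

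where the inner expectation is over the uniform inputs with $\Pi$ fixed. Hence $I_0=\Omega(Jb)$. ∎

## Appendix D: Proof of Key Lemmas

### A. Proof of Lemma 3

The first two steps are needed only if $k<d$.

**Clipping.** For a fixed $q\ne0$, the entries of $\sqrt{m_t}\,\Phi_tq/\|q\|$ are independent and $1$-sub-Gaussian. Each entry $X$ satisfies $\mathbb Ee^{X^2/4}\le\sqrt2$. Hence

$$\mathbb P(\|\Phi_tq\|>2\|q\|)\le2^{m_t/2}e^{-m_t}\le\frac\beta{4nNT}.$$

The matrix $\Phi_t$ is independent of $q^t(z)$. By Lemma 2 and a union bound, clipping changes nothing, except with probability $\beta/4$.

**The estimate $g$.** Let $\bar q^t$ be the average of $q^t(z)$ over all records. Given the past and column $j$ of $\Phi_t$, the error $[\Phi_t^\top\Phi_t\bar q^t-\bar q^t]_j$ is a Rademacher sum. Its variance is at most $\|\bar q^t\|^2/m_t\le G^2\tau_t/m$. The columns of $\Phi_t$ are unit vectors, so the noise adds an independent $\mathcal N(0,\sigma^2\tau_t)$ to this coordinate.

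Within an epoch, the partial sums of these errors form a martingale with sub-Gaussian increments. In the absence of clipping, it equals $g_j-\nabla_jf(x^t)$. Condition (5) gives $\sigma^2\le G^2/m$, so its total variance proxy is at most

$$\frac{4G^2}m\le\frac{\gamma^2}{128\ln(8dM/\beta)}.$$

By the maximal Azuma inequality, its absolute value ever exceeds $\gamma/8$ with probability at most $\beta/(4dM)$. A union bound over coordinates and epochs gives $\beta/4$.

**The estimate $v$.** Condition on the history at the opening of an epoch. Number the active coordinates in their order of entry, and regard $e=v-[\nabla f(x^t)]_A$ as a vector in $\mathbb R^k$, with zeros in the unused slots.

By (4), $e$ is a martingale. Its increments are conditionally Gaussian, with diagonal covariances that are known before they are drawn. Each slot accumulates variance at most $2\sigma^2$: at most $\sigma^2$ on entry and at most $\sigma^2$ afterwards.

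Append one Gaussian increment that brings the accumulated variance $V_l$ of each slot $l$ to exactly $2\sigma^2$. For every $\vartheta\in\mathbb R^k$, the process $\exp(\mathrm i\langle\vartheta,e\rangle+\frac12\sum_l\vartheta_l^2V_l)$ is a bounded martingale. The final vector therefore has law $\mathcal N(0,2\sigma^2I_k)$.

It follows that the submartingale $\exp(\|e\|^2/(8\sigma^2))$ has final mean $2^{k/2}$. Doob's inequality and (5) show that, except with probability $\beta/(4M)$,

$$\|e\|^2\le8\sigma^2\big(k+\ln(4M/\beta)\big)\le\frac{\zeta}{1024}=\Big(\frac\alpha{16}\Big)^2$$

throughout the epoch. A union bound over epochs finishes the proof. ∎

### B. Proof of Lemma 4

Put $B=[d]\setminus A$ and $e=v-[\nabla f(x)]_A$. The point $x^+$ minimizes

$$\Psi(y)=h(y)+\langle v,y-x\rangle+\frac{\|y-x\|^2}{2\eta}.$$

**Part 1.** Let $j\in B$, so that $v_j=0$. If $x_j^+$ were outside the segment between $0$ and $x_j$, projecting it onto that segment would not increase $h$ and would strictly decrease the quadratic term. So it lies in the segment.

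If $x_j^+\ne0$, moving it toward zero by a small $\varepsilon$ changes $\Psi$ by at most $-\gamma\varepsilon+(|p_j|\varepsilon+\varepsilon^2/2)/\eta$. This change must be nonnegative. Thus

$$j\in B,\ x_j^+\ne0\quad\Longrightarrow\quad|p_j|\ge\eta\gamma.\tag{8}$$

**Part 2.** Compare $\Psi(x^+)$ with $\Psi(x)$ and with $\Psi(x+p_B)$. This gives

$$h(x^+)+\langle v,p\rangle\le h(x)-\frac{\|p\|^2}{2\eta},$$

$$h(x^+)+\langle v,p\rangle\le h(x+p_B)\le h(x)-\gamma\|p_B\|_1 .$$

The last inequality uses Part 1 and Definition 1. Smoothness gives

$$f(x^+)\le f(x)+\langle v,p\rangle+\|e\|\|p\|+\frac\gamma2\|p_B\|_1+\frac L2\|p\|^2 .$$

Add this to the average of the two preceding bounds. The $\ell_1$ terms cancel, and $L=1/(4\eta)$, so

$$F(x^+)\le F(x)-\frac{\|p\|^2}{8\eta}+\frac\alpha{16}\|p\|.$$

For $\|p\|>\eta\alpha$, this proves the claim.

**Part 3.** Expanding $\Psi(y)\ge\Psi(x^+)$ gives, for all $y$,

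$$h(y)\ge h(x^+)-\langle v+p/\eta,\,y-x^+\rangle-2L\|y-x^+\|^2.\tag{9}$$

Let $Z=\{j\in B:x_j^+=0\}$. Since $a\ge\gamma/L$, we have $\gamma\min\{t,a\}\ge\gamma t/2-2Lt^2$ for all $t\ge0$. Therefore

$$h(y)\ge h(y-y_Z)+\gamma\sum_{j\in Z}\min\{|y_j|,a\}\ge h(y-y_Z)-\langle\nabla f(x),y_Z\rangle-2L\|y_Z\|^2 .$$

Now apply (9) at $y-y_Z$. We obtain (2) at $x^+$, with $u=-\nabla f(x)$ on $Z$ and $u=-v-p/\eta$ elsewhere.

The vector $\nabla f(x)+u$ vanishes on $Z$ and equals $-e-p/\eta$ on $A$. On $B\setminus Z$, its entries are at most $3|p_j|/(2\eta)$ in absolute value, by (8). Hence

$$\|\nabla f(x^+)+u\|\le L\|p\|+\|e\|+\frac{3\|p\|}{2\eta}\le\Big(\frac14+\frac1{16}+\frac32\Big)\alpha<\sqrt\zeta .$$

Finally, (8) and $\|p\|\le\eta\alpha$ give $|B\setminus Z|\le\alpha^2/\gamma^2$. ∎

### C. Proof of Lemma 5

Fix smooth functions with values in $[0,1]$ as follows.

- $\omega$ is supported in $[-1,1]$, and $\sum_{j\in\mathbb Z}\omega(t-j)=1$.
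- $\nu$ equals one on $[0,1]$ and is supported in $[-1,2]$.
- $\bar\nu$ equals one on $[-1,2]$ and is supported in $[-2,3]$.
- $\varphi$ is nonincreasing, equals one on $[0,1/8]$ and vanishes on $[1/4,\infty)$.
- $\chi$ is nonincreasing, equals one on $[0,1/4]$ and vanishes on $[1/2,\infty)$.

Also put $P(r)=e^{-r^2}$ and $V(u)=\int_0^{\|u\|}\min\{1,(r-1)_+\}\,dr$.

**Step 1: A function whose stationary points reveal $y_J$.** The variables are $t\in\mathbb R$ and $u_0,u_1,u_2\in\mathbb R^p$. Subscripts of $u$ are read modulo three. Put $r_j=\|u_j-y_j\|$. Let $\varphi_j=\varphi(r_j)$ for $1\le j\le J$, and let $\varphi_j=1$ for $j\le0$. Define

$$W=\theta t\Big(1-2\sum_{j\le J}\omega(t-j)\varphi_j\Big)+\theta c_0U,$$

$$U=\sum_{i=0}^2V(u_i)-\nu(t)P(r_1)-\sum_{j=1}^{J-1}\nu(t-j)\big[\chi(r_j)^2P(r_{j+1})+\chi(r_{j+1})^2P(r_j)\big].$$

Only boundedly many windows overlap. We can therefore fix an absolute constant $c_0\in(0,1]$ with $c_0|\partial_tU|\le1/2$. At most three of the windows $\nu(t-j)$ are nonzero at once, so $U\ge-6$. Hence $W(0)\le0$ and $W\ge-\theta(J+7)$.

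Put $c_1=6e^{-9}c_0$. We claim that $\|\nabla W\|<c_1\theta$ implies $r_J<1/4$.

If $t\le0$, then $\partial_tW\le-\theta/2$. If $t\ge J$ and $\varphi_J=0$, then $\partial_tW\ge\theta/2$. It remains to exclude $t\in[j,j+1]$ with $0\le j<J$.

At such a $t$, only the path points $j-1,\dots,j+2$ appear in $W$. Write $\{i,i'\}=\{j,j+1\}$ with $i\ge1$. Apart from $V(u_i)$, the block $u_i$ enters $W$ only through $r_i$, and every such term is nondecreasing in $r_i$.

Differentiate in the direction $(u_i-y_i)/r_i$. The derivative of $V(u_i)$ is at least

$$\min\{1,(\|u_i\|-1)_+\}\,\frac{\|u_i\|-1}{\|u_i\|+1}.$$

This is nonnegative, and it is at least $1/3$ when $r_i\ge3$.

If $\varphi_{i'}>0$, then $U$ also contains the term $-P(r_i)$ with coefficient one. Its derivative is at least $6e^{-9}$ for $r_i\in[1/8,3]$. So $\|\nabla W\|<c_1\theta$ and $\varphi_{i'}>0$ together force $r_i<1/8$, and hence $\varphi_i=1$.

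It follows that $\varphi_j$ and $\varphi_{j+1}$ are both zero or both one. In either case $|\partial_tW|\ge\theta/2$, a contradiction. The claim is proved.

**Step 2: Writing $W$ as a sum of products.** Open balls of radius $1/2$ around distinct codewords are disjoint. Let $\chi_j^{\rm head}$ be the sum of $\chi(\|u_j-y\|)$ over the heads $y$ of $E_{j-1}$. Here $E_0$ has the single head $y_1$ and is assigned to Bob. Let $\chi_j^{\rm tail}$ be the same sum over the tails of $E_j$.

For proper lists, $y_j$ is the only codeword that is both a head of $E_{j-1}$ and a tail of $E_j$. Hence

$$\varphi(r_j)=\chi_j^{\rm head}\sum_{(y,y')\in E_j}\varphi(\|u_j-y\|),$$

$$\chi(r_j)^2P(r_{j+1})=\chi_j^{\rm head}\sum_{(y,y')\in E_j}\chi(\|u_j-y\|)P(\|u_{j+1}-y'\|),$$

$$\chi(r_{j+1})^2P(r_j)=\chi_{j+1}^{\rm tail}\sum_{(y,y')\in E_j}\chi(\|u_{j+1}-y'\|)P(\|u_j-y\|).$$

In each product, Alice knows one factor and Bob knows the other. Multiply the first factor by $\bar\nu(t-j)$. Multiply the second by $2\theta t\,\omega(t-j)$ in the first line, and by $\nu(t-j)$ in the other two.

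Group the products by line and by $j\bmod6$. Within a group the time supports are disjoint. The sum of the products therefore equals $a_lb_l$, where $a_l$ is the sum of Alice's factors and $b_l$ is the sum of Bob's. This gives

$$W=W_0-\sum_{l=1}^{18}\lambda_la_lb_l .$$

Here $W_0$ is public, $\lambda_l=1$ for the six groups $l\le6$ from the first line, and $\lambda_l=\theta c_0$ for the others.

If a party's own lists repeat no codeword, at most one summand of each of its functions is nonzero at any point. Since $2\theta(J+1)\le1$, the functions $a_l,b_l$ take values in $[0,1]$. Their gradients, and that of $W_0$, are bounded and Lipschitz with absolute constants. For $l\le6$, they depend only on the sets of tails and heads.

**Step 3: Splitting the products.** Let $\psi$ be smooth, odd and bounded, with $0\le\psi'\le1$, bounded $\psi''$, and $\psi(w)=w$ on $[-2,2]$. Put

$$\Gamma(w,a)=2\int_0^w\psi-2\psi(w)a+\frac{a^2}2 .$$

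With $18$ new variables $w_l$, define

$$H_{\rm A}^{\rm s}=\frac{W_0}2+\sum_{l\le6}\Gamma(w_l,a_l),\qquad H_{\rm A}^{\rm w}=c_0\sum_{l>6}\Gamma(w_l,a_l).$$

Define Bob's functions in the same way from the $b_l$. Parts 1 and 2 follow from Step 2.

Now let the lists be proper. If $|w_l|\ge2$, then $\operatorname{sign}(w_l)\,\partial_{w_l}H\ge4\lambda_l$. If all $|w_l|\le2$, then

$$H=W+2\sum_l\lambda_l\Big(w_l-\frac{a_l+b_l}2\Big)^2 .$$

So $\inf H=\inf W$. All $a_l$ and $b_l$ vanish at the origin, so $H(0)=W(0)$. This proves the bound on the gap.

Finally, suppose $\|\nabla H\|<4\theta c_0$. Then all $|w_l|<2$, and

$$\nabla W=\nabla_{t,u}H+\frac12\sum_l(\partial_{w_l}H)\,\nabla(a_l+b_l).$$

Thus $\|\nabla W\|=O(\|\nabla H\|)$. For a sufficiently small absolute constant $c_2$, Step 1 shows that $\|\nabla H\|\le c_2\theta$ implies $\|u_J-y_J\|<1/4$. ∎
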